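# Optimal Uncertainty Size in Distributionally Robust Nonparametric Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchet and Si (2019) proved that the best Wasserstein radius for distributionally robust Gaussian maximum likelihood has order $1/n$, far too small for the ball to contain the true distribution. We solve the same problem when the likelihood ranges over all densities on the $d$-dimensional torus. The radius that minimizes the Kullback–Leibler risk is asymptotic to $\rho_*n^{-2/(d+4)}$ for $d\le3$, to $\rho_*(\log n/n)^{1/4}$ for $d=4$, and to $\rho_*n^{-1/d}$ for $d\ge5$. We identify $\rho_*$ and the exact minimal risk in every dimension. The optimal ball now contains the true distribution. Robustness alone delivers the classical rate $n^{-4/(d+4)}$ if and only if $d\le3$, even when the radius may depend on the data. For $d\ge5$, the constants come from optimal transport to a Poisson process, and covering the true distribution is a sharp threshold for consistency.

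## 1 Introduction

There are three standard prescriptions for the radius in Wasserstein distributionally robust optimization (DRO). A radius of order $n^{-1/d}$ covers the true distribution [21]. A radius of order $n^{-1/2}$ suffices for confidence regions and generalization bounds [3, 10], so the first choice is widely regarded as too conservative. Blanchet and Si [4] asked which radius actually minimizes the expected out-of-sample loss. For the robust Gaussian likelihood estimator of [22], they found that it is asymptotic to $\rho_*/n$. A similar calculation for another covariance estimator appears in [7].

In [4], the parametric model does almost all of the regularization, and robustness improves the risk only at second order. To see what robustness achieves by itself, we keep the likelihood, the Wasserstein ball, the loss and the definition of the optimal radius, and remove the model. The unregularized likelihood is then unbounded, and the radius is the only source of smoothing.

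We determine the optimal radius and its risk, including the constants. Their orders are as follows.

| Setting | Optimal radius | Minimal risk | Optimal ball contains the truth |
|---|---|---|---|
| Gaussian model [4] | $n^{-1}$ | $n^{-1}$ | no |
| All densities, $d\le3$ | $n^{-2/(d+4)}$ | $n^{-4/(d+4)}$ | yes |
| All densities, $d=4$ | $(\log n/n)^{1/4}$ | $(\log n/n)^{1/2}$ | yes |
| All densities, $d\ge5$ | $n^{-1/d}$ | $n^{-2/d}$ | yes |

For $d\le3$, the risk has the classical optimal order for twice differentiable densities [24]. For $d\ge4$, no rule for choosing the radius reaches that order. For $d\ge5$, the covering radius is not conservative: the optimal radius exceeds it by a constant factor, and reducing the covering radius by any fixed percentage makes the estimator inconsistent.

The estimator maximizes entropy over the ball, as the general theory of [15] suggests. It is also one step of the Jordan–Kinderlehrer–Otto scheme [18], started at the empirical measure. Density estimators of this kind were proposed in [5], and their structure for balls of order one is described in [25]. We know of no published determination of their optimal radius or risk.

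The proof draws on random matching. Linearizing the transport equation goes back to [6, 1], and large-scale displacement estimates were developed in [12]. Recent work treats empirical transport potentials [14, 26] and fluctuations of the matching cost for $d\ge5$ [8]. In our problem the source density itself depends on the data. Moreover, for $d\ge5$ the error of linearization has the same order as the risk calculation requires, so it cannot be discarded. We control it by a blow-up argument, in the spirit of [2], based on the Liouville theorem for the Monge–Ampère equation. We then identify the limit through the stationary transport from Lebesgue measure to a Poisson process, introduced by Huesmann and Sturm [16].

Section 2 states the results, and Section 3 derives them from auxiliary results proved in the appendix. Section 4 evaluates the constants in an example.

## 2 Basic Notions and Main Results

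Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with geodesic distance $\operatorname{dist}$. Working on the torus excludes boundary and tail effects, which we do not study. Functions and measures on $\mathbb T^d$ are identified with their periodic lifts, and densities with their measures.

Let $\xi_1,\dots,\xi_n$ be i.i.d. with a fixed density $p$ that is **positive, nonconstant and of class $C^2$**. Write $\mu$ for their empirical measure and $\mathbb W_2$ for the Wasserstein distance of order two. The estimator is
$$
f_n^*(\rho)=\arg\min_f\ \sup_{\mathbb Q:\,\mathbb W_2(\mathbb Q,\mu)\le\rho}\mathbb E^{\mathbb Q}[-\log f(\xi)],\tag{1}
$$
where $f$ ranges over all positive continuous densities. The loss is
$$
L(f,p)=2\,\mathrm{KL}(p\|f)=2\int p\log(p/f).
$$
For centered Gaussian densities on $\mathbb R^d$, problem (1) gives the estimator of [22] (see [19]), and $L$ is the Stein loss of [4].

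Define
$$
b_n=\begin{cases}n^{-2/(d+4)},&d\le3,\\ (\log n/n)^{1/4},&d=4,\\ n^{-1/d},&d\ge5,\end{cases}
\qquad J=\int\frac{|\nabla p|^2}{p},\quad B=\int\frac{(\Delta p)^2}{p},\quad \beta=\frac{\min(d,4)}2 .
$$
Two more constants, $V$ and $\omega$, are needed. For $d=1,2,3,4$, put $\omega=0$ and, respectively,
$$
V=\frac14,\quad\frac1{4\pi},\quad\frac1{8\pi},\quad\frac1{64\pi^2}.
$$

For $d\ge5$, call a stationary random continuous function $\Phi$ on $\mathbb R^d$ a *Poisson potential* if:

- $|z|^2/2+\Phi(z)$ is convex;
- $\Phi(0)$ and $\nabla\Phi(0)$ are square integrable;
- $z\mapsto z+\nabla\Phi(z)$ pushes Lebesgue measure to a unit-rate Poisson process.

Call it *centered* if its spatial average is almost surely zero. By Lemma 2 below, there is exactly one centered Poisson potential in law. Using it, put
$$
c_d=\mathbb E|\nabla\Phi(0)|^2,\quad \kappa_d=\mathbb E\Phi(0)^2,\quad \omega^2=c_d\int p^{1-2/d},\quad V=\kappa_d\int p^{1-4/d}.
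$$

In every dimension, let
$$
\varrho(\tau)=\sqrt{\omega^2+J\tau^2},\qquad \mathcal L(\tau)=B\tau^2+V\tau^{-\beta},\qquad \tau_*=\Big(\frac{\beta V}{2B}\Big)^{1/(\beta+2)}.
$$
Thus $\tau_*$ is the unique minimizer of $\mathcal L$. Set $\rho_*=\varrho(\tau_*)$ and $\mathcal L_*=\mathcal L(\tau_*)$.

**Theorem 1.** *For every $\tau>0$,*
$$
b_n^{-2}\,\mathbb E\,L\big(f_n^*(\varrho(\tau)b_n),p\big)\to\mathcal L(\tau).\tag{2}
$$
*The risk $\rho\mapsto\mathbb EL(f_n^*(\rho),p)$ attains its minimum on $(0,\infty)$, and any minimizers $\rho_n$ satisfy*
$$
\lim_{n\to\infty}\frac{\rho_n}{b_n}=\rho_*,\qquad \lim_{n\to\infty}\frac{\mathbb EL(f_n^*(\rho_n),p)}{b_n^2}=\mathcal L_* .
$$

The second theorem allows radii that depend on the sample, and even on $p$. It also compares the optimal radius with the covering radius $W_n=\mathbb W_2(\mu,p)$.

**Theorem 2.**

1. *We have $b_n^{-2}\inf_{\rho>0}L(f_n^*(\rho),p)\to\mathcal L_*$ in probability. Random radii $\hat\rho_n>0$ satisfy $b_n^{-2}L(f_n^*(\hat\rho_n),p)\to\mathcal L_*$ in probability if and only if $\hat\rho_n/b_n\to\rho_*$ in probability.*
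2. *We have $W_n/b_n\to\omega<\rho_*$ in probability. In particular, the optimal ball contains $p$ with probability tending to one.*
3. *If $d\ge5$ and $0<\omega'<\omega$, then $\inf_{0<\rho\le\omega'b_n}L(f_n^*(\rho),p)$ is bounded away from zero in probability.*

**Remark.** A Gaussian kernel estimator with variance $1/\log n$ converges to $p$ in $C^2$, in probability. Substituting it into $\rho_*$ therefore gives a data-driven radius that is optimal in the sense of Theorem 2(1). The constants $c_d,\kappa_d$ depend only on $d$, but we have no closed form for them. For uniform samples, convergence of the rescaled matching cost is known; see [13, 17].

## 3 Proof of Theorems 1 and 2

Write $b=b_n$, $H(f)=\int f\log f$ and $\lambda=\|\nabla\log p\|_\infty$. Unless stated otherwise, positive constants $c,C$ depend only on $d$ and $p$. We assume that the sample points are distinct, which holds almost surely.

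### 3.1 Auxiliary Results

The first lemma reparametrizes the estimator by a multiplier $t$.

**Lemma 1.** *For each $t>0$ there is a density*
$$
f_t(x)=\exp\max_i\big\{a_i-\operatorname{dist}(x,\xi_i)^2/(2t)\big\}\tag{3}
$$
*such that, with $v_t=t\nabla\log f_t$, the map $x\mapsto x+v_t(x)$ transports $f_t$ optimally to $\mu$. Put $\rho(t)=\mathbb W_2(f_t,\mu)$ and $f_\infty=1$.*

1. *The map $t\mapsto f_t$ is continuous on $(0,\infty]$ in the uniform norm, and $H(f_t)$ is decreasing. The function $\rho(t)$ increases strictly from $0$ to $\mathbb W_2(1,\mu)$.*
2. *Problem (1) has the unique solution $f_t$ when $\rho=\rho(t)$, and $f_\infty$ when $\rho\ge\mathbb W_2(1,\mu)$.*
3. *We have $\rho(t)\le W_n+2\lambda t$. If $\rho(t)+W_n\le c$, then $t\le C\rho(t)$. Finally, $L(f_n^*(\rho),p)\le C(1+\rho^{-2})$.*

**Lemma 2.** *For $d\ge5$, a centered Poisson potential exists, is unique in law, and is ergodic. Moreover, $c_d,\kappa_d>0$.*

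The central step is the following description of the estimator when $t$ has order $b$.

**Proposition 1.** *For each $A>1$, with suprema over $\tau\in[1/A,A]$,*
$$
\sup_\tau\Big|\frac{\rho(\tau b)}b-\varrho(\tau)\Big|\to0\ \text{ in probability},\qquad
\mathbb E\sup_\tau\Big|\frac{L(f_{\tau b},p)}{b^2}-\mathcal L(\tau)\Big|\to0 .
$$

**Proposition 2.**

1. *For each $\varepsilon>0$, $\mathbb P(|W_n/b-\omega|>\varepsilon)=O(n^{-10})$.*
2. *If $d\ge5$ and $0<\omega'<\omega$, the infimum of $\|g-p\|_1$ over densities $g$ with $\mathbb W_2(g,\mu)\le\omega'b$ is bounded away from zero in probability.*

The last proposition excludes all other scales.

**Proposition 3.** *For each $K>0$,*
$$
\lim_{A\to\infty}\liminf_{n\to\infty}\mathbb P\Big(L(f_t,p)\ge Kb^2\text{ for all }t\in(0,\infty]\setminus[b/A,Ab]\Big)=1 .
$$

### 3.2 Development of the Proofs

*Proof of Theorem 2.* Lemma 1 and Propositions 1 and 3 give the limit of the infimum in part (1).

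Write $f_n^*(\hat\rho_n)=f_{\hat\tau b}$ with $\hat\tau\in(0,\infty]$. Since $\mathcal L$ has a unique minimizer, the same propositions show that the normalized loss tends to $\mathcal L_*$ in probability exactly when $\hat\tau\to\tau_*$ in probability. Both $\rho(\cdot)$ and $\varrho$ are strictly increasing. By Proposition 1, this is therefore equivalent to $\hat\rho_n/b\to\rho_*$.

Parts (2) and (3) follow from Proposition 2 and Pinsker's inequality $L(f,p)\ge\|f-p\|_1^2$. The statement about the optimal ball also uses Theorem 1, whose proof needs only part (1). ∎

*Proof of Theorem 1.* Write $f_n^*(\varrho(\tau)b)=f_{\hat\tau b}$. As above, $\hat\tau\to\tau$ in probability. Since $\varrho(\tau)>\omega$, Proposition 2 gives $W_n\le(\omega+\varrho(\tau))b/2$ outside an event of probability $O(n^{-10})$.

When this bound holds and $n$ is large, the ball does not contain the uniform density. Lemma 1(3) then confines $\hat\tau$ to a fixed interval $[1/A,A]$. The exceptional event contributes $O(n^{-10}b^{-2})=o(b^2)$ to the risk. Hence (2) follows from Proposition 1.

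For fixed $n$, Lemma 1 shows that the risk is continuous in $\rho$ and eventually constant. As $\rho\to0$, the estimator converges weakly to $\mu$. Lower semicontinuity of relative entropy and Fatou's lemma show that the risk diverges. Thus a minimizer $\rho_n$ exists.

Let $Y_n=b^{-2}L(f_n^*(\rho_n),p)$. By (2), $\limsup\mathbb EY_n\le\mathcal L_*$. By Theorem 2(1), $\mathbb E(\mathcal L_*-Y_n)_+\to0$. Therefore $Y_n\to\mathcal L_*$ in $L^1$, and Theorem 2(1) gives $\rho_n/b\to\rho_*$. ∎

## 4 An Example

Let $p(x)=1+\frac{\sqrt3}2\cos(2\pi x_1)$. Then $J=2\pi^2$ and $B=16\pi^4$. For $d=1,2,3,4$, Theorem 1 gives $\rho_*\approx0.077,\ 0.131,\ 0.199,\ 0.141$.

These are limits, not finite-sample recommendations. For $d=3$ and $d=4$, the neglected ratio $W_n/b_n$ decays only like $n^{-1/21}$ and $(\log n)^{-1/4}$. One can avoid this source of error by setting the multiplier $t=\tau_*b_n$ directly, which is also asymptotically optimal by Proposition 1.

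## Appendix A: Proofs of Auxiliary Results

### A.1 Proof of Lemma 1

Let $F(a)$ be the integral of the right side of (3), and let $\bar a=n^{-1}\sum_ia_i$. The function $F(a)-\bar a$ is coercive. It is $C^1$ because ties in (3) occur on a null set. At a minimizer, the *cell* where the $i$th term is largest has mass $1/n$. This defines $f_t$, and $x+v_t(x)=\xi_i$ on that cell.

Integrating $\log f_t(x)+\operatorname{dist}(x,\xi_i)^2/(2t)\ge a_i$ against couplings gives
$$
\int\log f_t\,d\mathbb Q+\frac{\mathbb W_2^2(\mathbb Q,\mu)}{2t}\ \ge\ \bar a=H(f_t)+\frac{\rho(t)^2}{2t}.\tag{A.1}
$$
The equality holds because the coupling by cells attains the bound; in particular, that coupling is optimal.

At radius $\rho(t)$, the objective in (1) therefore equals $-H(f_t)$ at $f_t$. At any other $f$, the choice $\mathbb Q=f_t$ gives at least $-H(f_t)+\mathrm{KL}(f_t\|f)$. The same argument with $\mathbb Q=1$ covers large radii. This proves (2).

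The function $|x|^2/2+t\log f_t(x)$ is a maximum of affine functions on $\mathbb R^d$, hence convex. So $\Delta\log f_t\ge-d/t$ as measures, and
$$
\rho(t)^2=t^2\int\nabla f_t\cdot\nabla\log f_t\le d\,t.
$$
Also, $\log f_t$ is $\sqrt d/t$-Lipschitz and vanishes somewhere, so $|\log f_t|\le d/t$. These bounds give the limits at $t=0,\infty$ and the last claim in (3).

Adding two instances of (A.1) gives
$$
\mathrm{KL}(f_s\|f_t)+\mathrm{KL}(f_t\|f_s)\le\tfrac12(t^{-1}-s^{-1})\big(\rho(s)^2-\rho(t)^2\big).
$$
Since $\nabla^2\log f_t=-I/t$ almost everywhere, $f_s\ne f_t$ when $s\ne t$. Thus $\rho(t)$ increases strictly, and (A.1) shows that $H(f_t)$ decreases. The display and the Lipschitz bound also give continuity, proving (1).

Taking $\mathbb Q=p$ in (A.1) gives
$$
\frac{\rho(t)^2-W_n^2}{2t}\le\int(p-f_t)\log f_t\le\int(p-f_t)\log p\le\lambda(\rho(t)+W_n).
$$
Next, if $\Delta\chi=p-1$, then
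$$
\|p-1\|_2^2-C(\rho(t)+W_n)\le\int f_t\Delta\chi=-\frac1t\int f_tv_t\cdot\nabla\chi\le\frac{C\rho(t)}t.
$$
These inequalities complete (3). ∎

We record one more consequence. For small $t$, the image $g$ of $p$ under $x\mapsto x-t\nabla\log p(x)$ satisfies
$$
H(g)=H(p)-\int p\log\det(I-t\nabla^2\log p)=H(p)-tJ+O(t^2).
$$
Using $\mathbb Q=g$ in (A.1), and $\int g\log f_t\le H(g)$, we obtain
$$
H(f_t)+\frac{\rho(t)^2}{2t}\le H(p)-tJ+Ct^2+\frac{(t\sqrt J+W_n)^2}{2t}.\tag{A.2}
$$

### A.2 Bounds on the Displacement

From now on $n$ is large, and we often omit the subscript $t$. Put
$$
w=\log(f/p),\qquad \nu=\mu-p,\qquad S_s=e^{s\Delta},\qquad G_t=(1-t\Delta)^{-1}=\frac1t\int_0^\infty e^{-s/t}S_s\,ds .
$$
Let $r=n^{-1/2}\log n$ for $d\le2$, and $r=n^{-1/d}$ for $d\ge3$. Thus $r=o(b)$ for $d\le4$, and $r=b$ for $d\ge5$. Let $\mathcal T=[b/\log n,\,b\log n]$.

We use three published facts.

- Put $\delta=n^{-1/\max(d,2)}\log n$. The event $\mathcal E_n$ that $\mu$ and $p$ admit a coupling moving no mass farther than $\delta$ has probability $1-O(n^{-10})$. For $d\ge2$ this follows from [11, Theorem 1.1], and for $d=1$ from the Dvoretzky–Kiefer–Wolfowitz inequality.
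- Every density $g$ satisfies $\mathbb W_2(g,p)\le C\|\nabla\Delta^{-1}(g-p)\|_2$ [23].
- (Jörgens–Calabi–Pogorelov; see [9, Chapter 4].) If $\varphi:\mathbb R^d\to\mathbb R$ is convex and $|\partial\varphi(E)|=\alpha|E|$ for all Borel $E$ and some $\alpha>0$, then $\varphi$ is a quadratic polynomial.

Rosenthal's inequality and the standard heat kernel bounds give, for $j=0,1$, $q\ge2$ and $s\ge n^{-2/d}$,
$$
\big(\mathbb E|\nabla^jS_s\nu(x)|^q\big)^{1/q}\le C_q\,n^{-1/2}s^{-d/4-j/2}e^{-s}.\tag{A.3}
$$
Consequently,
$$
D(x):=\int_{r^2}^\infty|\nabla S_s\nu(x)|\,ds\quad\text{satisfies}\quad\mathbb ED(x)^q\le C_qr^q.
$$
The second fact, applied to $g=S_{r^2}\mu$, gives $W_n\le Cr+C\|D\|_2$. Hence $\mathbb EW_n\le Cr$.

**Lemma 3.** *On $\mathcal E_n$, uniformly for $t\in\mathcal T$, we have $\|w\|_\infty+\|v\|_\infty^2/t\le C/\log n$.*

*Proof.* Glue couplings to obtain $x\sim f$ and $z\sim p$ with $\operatorname{dist}(z,x+v(x))\le\delta$. By (3),
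$$
w(z)-w(x)\ge\frac{|v(x)|^2-\delta^2}{2t}-\lambda(|v(x)|+\delta)\ge-\theta,\qquad \theta:=\frac{(\delta+\lambda t)^2}{2t}\le n^{-c}.
$$
Let $m_k=\int e^{kw}p$. For integers $k\ge0$, this gives $m_{k+1}\le e^{k\theta}m_k$ and $m_{-k}\le e^{k\theta}m_{1-k}$. Thus $m_{\pm k}\le e^{k^2\theta}$.

Since $w$ is $C/t$-Lipschitz, integration over a ball of radius $t/k$ about a maximizer of $|w|$ yields
$$
c(t/k)^de^{k\|w\|_\infty}\le2e^{k^2\theta}.
$$
Taking $k=\lceil\log^2n\rceil$ bounds $\|w\|_\infty$. Finally, $w+|x|^2/t$ is convex. Its tangent inequality at $x$, evaluated at $x+t\nabla w(x)/2$, gives $t|\nabla w(x)|^2\le8\|w\|_\infty$. This bounds $v=t\nabla w+t\nabla\log p$. ∎

Define a matrix-valued measure $\sigma$ by
$$
\int\chi\,d\sigma=\int_0^1(1-u)\int\chi(x+uv(x))\,v(x)v(x)^Tf(x)\,dx\,du .
$$
Its total variation on $\mathbb T^d$ is at most $\rho(t)^2/2$. Taylor's formula for $\chi(x+v(x))$, together with $fv=t\nabla f$, gives the exact identity
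$$
\mu=(1-t\Delta)f+\operatorname{div}\operatorname{div}\sigma.\tag{A.4}
$$
A related second-order identity is used for planar matching in [26].

We measure the growth of $v$ by the envelopes
$$
e_{m,x_0}(x)=m^{3/4}(m+|x-x_0|)^{1/4}\le m+|x-x_0|/4.
$$
Bounds on $v$ are understood at all points where $f$ is differentiable. Suppose $f\le\Lambda$ and $|v|\le e_{m,x_0}$. If $R\ge m$ and $x+uv(x)$ lies in the ball $\mathcal B(x_0,R)$ for some $u\in[0,1]$, then $|x-x_0|\le3R$. Hence
$$
\mu(\mathcal B(x_0,R))\le C\Lambda R^d,\qquad|\sigma|(\mathcal B(x_0,R))\le C\Lambda m^{3/2}R^{d+1/2}\qquad(R\ge m).\tag{A.5}
$$

The next lemma is deterministic. It says that a locally dominant displacement must be visible in the smoothed data.

**Lemma 4.** *For each $\Lambda>1$ there is $\varepsilon=\varepsilon(d,\Lambda)>0$ with the following property, for every sample and every $t>0$. Suppose $1/\Lambda\le f\le\Lambda$, and let $\ell=|v(x_1)|$. If $0<\ell^2\le\varepsilon t$ and $|v|\le e_{2\ell,x_1}$, then*
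$$
\frac1{|\mathcal B(x_1,\ell)|}\int_{\mathcal B(x_1,\ell)}\int_{\ell^2}^\infty e^{-s/t}|\nabla S_s\mu(x)|\,ds\,dx\ge\varepsilon\ell.\tag{A.6}
$$

*Proof.* Suppose there are counterexamples with $\varepsilon_k\to0$. Replace $f,v,t$ by $f(x_1+\ell z)$, $v(x_1+\ell z)/\ell$ and $t/\ell^2$, and rescale $\mu,\sigma$ accordingly. We obtain periodic objects satisfying (A.4), with
$$
t_k\to\infty,\qquad|v_k(0)|=1,\qquad|v_k|\le e_{2,0},
$$
for which the left side of (A.6) tends to zero.

Pass to a subsequence. Since $\nabla\log f_k=v_k/t_k$, the functions $f_k$ converge locally uniformly to a constant $\alpha\ge1/\Lambda$. Write $z+v_k(z)=\nabla\varphi_k(z)$ with $\varphi_k$ convex and $\varphi_k(0)=0$. Then $\varphi_k\to\varphi$ locally uniformly, and the gradients converge wherever $\varphi$ is differentiable.

Let $\mu_\infty$ be the image of $\alpha\,dz$ under $\nabla\varphi$. It has polynomial growth, and $\nabla S_s\mu_k\to\nabla S_s\mu_\infty$ pointwise by dominated convergence. By Fatou's lemma, $\nabla S_s\mu_\infty$ vanishes on the unit ball for some $s>1$. By analyticity, $S_s\mu_\infty$ is constant. Gaussian convolution is injective on tempered distributions, so $\mu_\infty=\alpha'dz$ for some $\alpha'>0$.

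The slopes that belong to the subdifferentials of $\varphi$ at two different points form a null set. Its preimage under $\nabla\varphi$ is therefore null too. It follows that $\alpha'|\partial\varphi(E)|=\alpha|E|$ for Borel $E$, so $\varphi$ is quadratic. The affine map $\nabla\varphi(z)-z$ grows sublinearly and is thus a constant $\zeta$. Since $v_k(0)\to\zeta$, we have $|\zeta|=1$.

For $K\ge1$, identity (A.4) gives
$$
S_K(f_kv_k)=\int_K^\infty e^{-(s-K)/t_k}\big(\nabla S_s\mu_k-\nabla\operatorname{div}\operatorname{div}S_s\sigma_k\big)\,ds.
$$
By (A.5), $|\nabla^3S_s\sigma_k|\le C\Lambda s^{-5/4}$ on the unit ball for $s\ge1$. Average the identity over this ball and let $k\to\infty$. The left side tends to $\alpha\zeta$, and the term containing $\mu_k$ tends to zero. Hence $\alpha\le C\Lambda K^{-1/4}$ for every $K$, a contradiction. ∎

**Lemma 5.** *There is a random function $M\ge1$ on $\mathbb T^d$, not depending on $t$, with $\sup_{n,x}\mathbb EM(x)^q<\infty$ for all $q$, such that on $\mathcal E_n$,*
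$$
|v_t|\le e_{(t+r)M(x_0),\,x_0}\qquad\text{for all }x_0\text{ and all }t\in\mathcal T.
$$

*Proof.* Define
$$
M_0(x_0)=\int_{\mathbb R^d}\big(D(x_0+rz)/r\big)^{4d+4}(1+|z|)^{-d-1}dz.
$$
All its moments are bounded, by Minkowski's inequality. Let $m$ be the least number with $|v|\le e_{m,x_0}$. Suppose $m\ge C_0(t+r)$, where $C_0$ is a large constant.

By minimality, there is $x_1$ such that $\ell=|v(x_1)|$ and $R=m+|x_1-x_0|$ satisfy $(2\ell)^4\ge m^3R$. Then $m/2\le\ell\le R$, and
$$
|v(x)|^4\le m^3R+m^3|x-x_1|\le e_{2\ell,x_1}(x)^4.
$$
Lemma 3 supplies the remaining hypotheses of Lemma 4. The inner integral in (A.6) is at most $t\|\nabla p\|_\infty+D(x)$. For large $C_0$, the average of $D$ over $\mathcal B(x_1,\ell)$ is therefore at least $\varepsilon\ell/2$. Since $\ell\ge r$, Jensen's inequality gives
$$
M_0(x_0)\ge c(\ell/r)^{4d+4}(R/r)^{-d-1}\ge c(m/r)^{3d+3}\ge cm/r.
$$
Thus $M=C(1+M_0)$ works. ∎

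On $\mathcal E_n$, for $t\in\mathcal T$ and $h\ge t+r$, Lemma 5 and (A.5) give
$$
|v|\le hM,\qquad|S_{h^2}\sigma|\le Ch^2M^{d+2}.\tag{A.7}
$$
Put $\mathcal R_t=tG_t\operatorname{div}\operatorname{div}=(G_t-1)\Delta^{-1}\operatorname{div}\operatorname{div}$. By the boundedness of Riesz transforms, $\mathcal R_t$ is bounded on $L^2$ and $L^4$, uniformly in $t$. Its Fourier multiplier tends pointwise to zero as $t\to0$. Hence $\mathcal R_t\to0$ uniformly on compact subsets of $L^2$.

Solving (A.4) for $f$ gives
$$
f-p=(1-S_{h^2})(f-p)+S_{h^2}G_t\nu+tS_{h^2}G_t\Delta p-t^{-1}\mathcal R_tS_{h^2}\sigma.\tag{A.8}
$$
We have $\|(1-S_{h^2})g\|_q\le Ch\|\nabla g\|_q$ and $\nabla f=fv/t$. So, under the conditions of (A.7),
$$
\|f-p-S_{h^2}G_t\nu\|_4\le Z_nh^2/t,\tag{A.9}
$$
where $Z_n=C\|M^{d+2}\|_4$ has bounded moments of all orders.

### A.3 Proof of Lemma 2

Existence is shown in Step 3 of Section A.4. Here we prove uniqueness by duality; compare [16]. We use the mass transport principle: under a stationary transport rule, the expected mass leaving the unit cube equals the expected mass entering it.

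Couple two centered Poisson potentials $\Phi,\Phi'$ so that they have the same Poisson process $\Pi$ and are conditionally independent given $\Pi$. This coupling is jointly stationary. Put $T=\mathrm{id}+\nabla\Phi$, $T'=\mathrm{id}+\nabla\Phi'$, and
$$
\Psi(y)=\inf_z\{\Phi(z)+|z-y|^2/2\}.
$$
By stationarity, both potentials are almost surely differentiable at $0$. By convexity, $\Psi(y)\le\Phi(0)+|y|^2/2$, with equality exactly when $y=T(0)$. In particular, $\Psi(T(0))$ is integrable.

Each point of $\Pi$ receives unit mass under either map, so
$$
\mathbb E\Psi(T(0))=\mathbb E\sum_{y\in\Pi\cap[0,1)^d}\Psi(y)=\mathbb E\Psi(T'(0)).
$$
It follows that $\mathbb E|T(0)|^2\le\mathbb E|T'(0)|^2$. By symmetry equality holds, which forces $T'(0)=T(0)$ almost surely. Thus $\Phi-\Phi'$ is constant, and centering makes it zero.

This proves uniqueness. Since conditionally independent copies coincide, $\Phi$ is a translation-equivariant function of $\Pi$, hence ergodic. It is not constant, so $c_d,\kappa_d>0$. ∎

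### A.4 Proof of Proposition 1

In this section constants may depend on $A$. By continuity in $\tau$ and measurable selection, it suffices to prove the limits at $t=\tau_nb$, where $\tau_n\in[1/A,A]$ is an arbitrary measurable function of the sample. Put $h=(A+1)b$ and $\bar v=t\nabla\log p$.

**Step 1: Moment bounds.** For deterministic $s\in\mathcal T$, write $N_s=S_{h^2}G_s\nu=k_s*\nu$. The heat kernel at the origin is $\Theta(u)=(4\pi u)^{-d/2}+O(1)$, and
$$
\|k_s\|_\infty=\int_0^\infty e^{-u}\Theta(su+h^2)\,du,\qquad\|k_s\|_2^2=\int_0^\infty ue^{-u}\Theta(su+2h^2)\,du.\tag{A.10}
$$
In every dimension, $\|k_b\|_\infty\le Cnb$ and $\|k_b\|_2^2\le Cnb^2$. Rosenthal's inequality gives $\mathbb E\|N_b\|_4^4\le Cb^4$. The resolvent identity gives
$$
\|N_t-N_s\|_q\le2|1-s/t|\,\|N_s\|_q.\tag{A.11}
$$
Combining these bounds with (A.9), we obtain
$$
\mathbb E\big[1_{\mathcal E_n}\|f-p\|_4^4\big]\le Cb^4.\tag{A.12}
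$$

On $\mathcal E_n$, Lemma 3 shows that
$$
L(f,p)=2\int(e^w-1-w)p=(1+o(1))\int w^2p=(1+o(1))\int\frac{(f-p)^2}p.
$$
Off $\mathcal E_n$, we have $L(f,p)\le C/t$. Hence $L(f,p)/b^2$ is uniformly integrable, and only convergence in probability remains to be proved.

Integration by parts and Lemma 3 also give, on $\mathcal E_n$,
$$
\int v\cdot\bar v\,f=t^2J+o(t^2),\qquad\int|v-\bar v|^2f=\rho(t)^2-t^2J+o(t^2).\tag{A.13}
$$

**Step 2: Dimensions $d\le4$.** Here $W_n=o_{\mathbb P}(t)$ and $\rho(t)=O_{\mathbb P}(t)$. By Taylor's formula and (A.13),
$$
H(f)\ge\int f\log p=\int\log p\,d\mu-\frac1t\int v\cdot\bar v\,f+O(\rho(t)^2)=H(p)-tJ+o_{\mathbb P}(t).
$$
Then (A.2) gives $\rho(t)^2\le t^2J+o_{\mathbb P}(t^2)$. In view of (A.13), this proves the limit for the radius, and also $\|v-\bar v\|_2=o_{\mathbb P}(t)$.

Consider the terms of (A.8) in $L^2$. The first is $o_{\mathbb P}(b)$, because
$$
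\nabla(f-p)=f(v-\bar v)/t+(f-p)\nabla\log p=o_{\mathbb P}(1).
$$
The third is $t\Delta p+o(b)$.

For the fourth, replace $vv^Tf$ by $\bar v\bar v^Tp$ in the definition of $\sigma$, and then replace the shift $uv$ by $u\bar v$. This changes $S_{h^2}\sigma$ in $L^1$ by at most
$$
o_{\mathbb P}(t^2)+Ct^2\|v-\bar v\|_1/h=o_{\mathbb P}(t^2).
$$
Since $\bar v\to0$ in $C^1$, it follows that $t^{-2}S_{h^2}\sigma\to\nabla p\nabla p^T/(2p)$ in $L^1$, in probability. By (A.7) and interpolation, the convergence holds in $L^2$. As $\mathcal R_t\to0$ strongly, the fourth term is $o_{\mathbb P}(b)$. Therefore
$$
\|f-p-t\Delta p-N_t\|_2=o_{\mathbb P}(b).\tag{A.14}
$$

Now let $s\in\mathcal T$ be deterministic. By (A.10), $\|k_s\|_2^2$ is asymptotic to $\Gamma(2-d/2)(4\pi s)^{-d/2}$ for $d\le3$, and to $(4\pi s)^{-2}(\log n)/4$ for $d=4$.

In the Hilbert space $L^2(dx/p)$, write $N_s=n^{-1}\sum_iX_i$, where $X_i=k_s(\cdot-\xi_i)-k_s*p$. The functions $k_s^2/\|k_s\|_2^2$ form an approximate identity, so $\mathbb E\|X_1\|^2\sim\|k_s\|_2^2$. Also $\|X_1\|\le C\|k_s\|_2$. Since convolution with $k_s$ contracts $L^2$, conditioning on $X_2$ gives $\mathbb E\langle X_1,X_2\rangle^2\le C\|k_s\|_2^2$. Hence the variance of $\int N_s^2/p$ is at most
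$$
Cn^{-3}\|k_s\|_2^4+Cn^{-2}\|k_s\|_2^2,
$$
which is negligible relative to its squared mean. Thus
$$
\int N_s^2/p=(1+o_{\mathbb P}(1))\,V(s/b)^{-\beta}b^2.\tag{A.15}
$$
Moreover, $\int N_s\Delta p/p=O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(b)$. By (A.11), this $o_{\mathbb P}(b)$ bound and (A.15) hold uniformly for $s/b\in[1/A,A]$. Substituting them into (A.14) proves the limit for the loss.

**Step 3: The local limit for $d\ge5$.** Now $r=b$. We condition on $\mathcal E_n$, which changes the law of the sample by $o(1)$ in total variation.

Let $U$ be uniform on $\mathbb T^d$ and independent of the sample. Let $\Pi_n$ consist of the points $(y-U)/r$, with $y$ in the lifted sample, and put
$$
\Phi_n(z)=\frac t{r^2}w(U+rz),\qquad\tilde v_n(z)=\frac{v(U+rz)}r=\nabla\Phi_n(z)+\tau_n\nabla\log p(U+rz).
$$
By (A.12), $\Phi_n(0)$ is bounded in $L^4$. By Lemma 5, $|\tilde v_n|\le e_{CM(U),0}$. So $(\tau_n,U,M(U),\Pi_n,\Phi_n)$ is tight, with the vague topology for $\Pi_n$ and local uniform convergence for $\Phi_n$. It suffices to work along a convergent subsequence, in a Skorokhod representation. Denote the limits of $\tau_n,U,\Pi_n,\Phi_n$ by $\tau,U,\Pi,\Phi$.

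Since $\nabla^2\Phi_n\succeq-(1+Ct)I$, the function $|z|^2/2+\Phi(z)$ is convex, and almost everywhere
$$
\tilde v_n\to\tilde v:=\nabla\Phi+\tau\nabla\log p(U).
$$
The map $\mathrm{id}+\tilde v_n$ pushes $f(U+rz)\,dz$ to $\Pi_n$. The envelope bound allows passage to the limit, so $\mathrm{id}+\tilde v$ pushes $p(U)\,dz$ to $\Pi$.

For fixed $z_0$, the point $U+rz_0$ is again uniform and independent of the sample. Hence $(\Pi,\Phi)$ is stationary given $(\tau,U)$. Given $U$, the process $\Pi$ is Poisson with rate $p(U)$. An ergodic law is not a nontrivial mixture of stationary laws, so $\Pi$ has this same law given $(\tau,U)$.

Translation by $\tau\nabla\log p(U)$ preserves that conditional law, and Fatou's lemma supplies the required second moments. Therefore, given $(\tau,U)$,
$$
z\mapsto p(U)^{2/d}\,\Phi\big(p(U)^{-1/d}z\big)
$$
is a Poisson potential. Subtracting its spatial average proves existence in Lemma 2.

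Let $Y=\lim_{K\to\infty}S_K\Phi(0)$ be the spatial average of $\Phi$, the limit being in $L^2$. By Lemma 2, $\Phi-Y$ is conditionally centered and ergodic, and
$$
\mathbb E\big[|\nabla\Phi(0)|^2\mid\tau,U\big]=c_d\,p(U)^{-2/d},\qquad\mathbb E\big[(\Phi(0)-Y)^2\mid\tau,U\big]=\kappa_d\,p(U)^{-4/d}.\tag{A.16}
$$

**Step 4: Averaging for $d\ge5$.** Suppose that $\mathbb E\|g_n\|_2^2\le C$ and that $g_n(U+r\,\cdot)\to g$ almost everywhere in the representation above. Suppose also that, given $(\tau,U)$, the field $g$ is stationary and ergodic with mean $\bar g(\tau,U)$, where $\bar g$ is continuous. Then
$$
\lim_{K\to\infty}\limsup_n\mathbb E\|S_{Kr^2}g_n-\bar g(\tau_n,\cdot)\|_1=0.\tag{A.17}
$$
Indeed, evaluate the integrand at $U$. By uniform integrability, the expectation converges to $\mathbb E|S_Kg(0)-\bar g(\tau,U)|$, which tends to zero by the mean ergodic theorem. In particular, $\int g_n-\int\bar g(\tau_n,\cdot)\to0$ in probability. We apply this three times.

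First, take $g_n=r^{-2}|v-\bar v|^2f$. By (A.16), $\bar g=c_dp^{1-2/d}$. Then (A.13) gives $\rho(t)^2/r^2-J\tau_n^2\to\omega^2$, which is the limit for the radius.

Second, take $g_n=r^{-2}S_{h^2}\sigma$. By the envelope bound and dominated convergence, its local limit is a translation-equivariant function of $\tilde v$, with $p(U)$ as a factor. By the mass transport principle,
$$
\bar g(\tau,U)=\tfrac12p(U)\,\mathbb E[\tilde v(0)\tilde v(0)^T\mid\tau,U].
$$
This is continuous, by the scaling in Step 3. The bound (A.7) upgrades (A.17) to the $L^2$ norm. Also, $\mathcal R_t\bar g(\tau,\cdot)\to0$ in $L^2$, uniformly for $\tau\in[1/A,A]$. Finally, (A.3) gives
$$
\mathbb E\|S_{Kr^2}G_t\nu\|_2\le\frac Cr\int_{Kr^2}^\infty n^{-1/2}s^{-d/4}ds\le CrK^{1-d/4}.
$$
Use (A.8) with $Kr^2$ in place of $h^2$. Since $d>4$, these estimates yield
$$
\lim_{K\to\infty}\limsup_n\mathbb E\big\|r^{-1}S_{Kr^2}(f-p)-\tau_n\Delta p\big\|_2=0.\tag{A.18}
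$$
On the other hand, $r^{-1}(f-p)(U+rz)\to p(U)\Phi(z)/\tau$, with uniform integrability by (A.12). Comparison with (A.18) identifies the spatial average:
$$
Y=\tau^2\Delta p(U)/p(U).
$$

Thus $\Phi$ itself is conditionally ergodic. Third, take $g_n=r^{-2}w^2p$. By (A.16),
$$
\bar g(\tau,\cdot)=\tau^2(\Delta p)^2/p+\tau^{-2}\kappa_d\,p^{1-4/d}.
$$
Its integral is $\mathcal L(\tau)$, which proves the limit for the loss. ∎

### A.5 Proof of Proposition 2

*Proof of (1).* For $d\le4$, we have $\mathbb EW_n\le Cr=o(b)$. For $d\ge5$, fix $\tau>0$ and let $t=\tau r$. The inequality of [23] and Parseval's identity give
$$
|W_n-\rho(t)|\le\mathbb W_2(f,p)\le C\|S_{Kr^2}(f-p)\|_2+C\sqrt K\,r\|f-p\|_2.
$$
By (A.12) and (A.18), applied along subsequences, $\limsup_n\mathbb E|W_n-\rho(t)|/r\le C\tau$. Here $C$ does not depend on $\tau$. Applying Proposition 1 and letting $\tau\to0$ shows that $W_n/b\to\omega$ in probability.

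The density $p$ is bounded above and below, so it satisfies a logarithmic Sobolev inequality. As a function of the sample, $W_n$ is $n^{-1/2}$-Lipschitz. Hence $\mathbb P(|W_n-\mathbb EW_n|>u)\le2e^{-cnu^2}$ [20, Chapter 5]. Since $nb^2\ge n^{1/5}$, the claim follows. ∎

*Proof of (2).* Fix $\tau>0$ with $2\lambda\tau<\omega-\omega'$. Put $t=\tau r$, $\rho'=\omega'r$, and $\psi(\xi_i)=a_i-\log p(\xi_i)$. By (3),
$$
\psi(\xi_i)-w(x)\le\frac{\operatorname{dist}(x,\xi_i)^2}{2t}+\lambda\operatorname{dist}(x,\xi_i),\qquad\Big|\psi(x+v)-w(x)-\frac{|v|^2}{2t}\Big|\le\lambda|v|.
$$
The second inequality, (A.7) and (A.12) give $\|\psi\|_{L^2(\mu)}+\|w\|_{L^2(p)}=O_{\mathbb P}(r)$. Since $\int w(f-p)\ge0$, that inequality also gives
$$
\int\psi\,d\mu-\int wp\ge\frac{\rho(t)^2}{2t}-\lambda\rho(t).
$$

Suppose $\mathbb W_2(g,\mu)\le\rho'$, and let $\eta=\|g-p\|_1/2$. Multiply an optimal coupling of $g$ and $\mu$ by $\min(1,p(x)/g(x))$. The resulting marginals are dominated by $p$ and $\mu$, and each misses mass $\eta$. Integrating the first inequality and applying Cauchy–Schwarz to the missing parts yields
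$$
\frac{\rho(t)^2}{2t}-\lambda\rho(t)-O_{\mathbb P}(r)\sqrt\eta\le\frac{\rho'^2}{2t}+\lambda\rho',
$$
uniformly in $g$. By Proposition 1, with probability tending to one,
$$
\frac{(\rho(t)+\rho')(\rho(t)-\rho'-2\lambda t)}{2t}\ge c'r
$$
for some fixed $c'>0$. Hence $\sup_g1/\eta=O_{\mathbb P}(1)$. ∎

### A.6 Proof of Proposition 3

Constants in this section do not depend on $A$.

*Large $t$.* With probability tending to one, $W_n\le(\omega+1)b$. For large $A$, inequality (A.2) then gives $H(f_{Ab})\le H(p)-AbJ/4$. By monotonicity, every $t\in[Ab,\infty]$ satisfies
$$
AbJ/4\le H(p)-H(f_t)\le\int(p-f_t)\log p\le C\|f_t-p\|_1.
$$
Thus $L(f_t,p)\ge cA^2b^2$.

*Small $t$, $d\le3$.* Let $s=b/A$. Applying $S_s$ to (A.4) and using Lemma 1(3) gives, for all $t\le s$,
$$
\|S_s\nu\|_1\le C\|f_t-p\|_1+Cs+CW_n^2/s.
$$
We have $\mathbb E|S_s\nu(x)|^2\ge cn^{-1}s^{-d/2}$. With the fourth moment bound (A.3), Hölder's inequality yields
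$$
\mathbb E\|S_s\nu\|_1\ge cn^{-1/2}s^{-d/4}=cA^{d/4}b.
$$
Changing one observation changes $\|S_s\nu\|_1$ by at most $2/n$. Its variance is therefore $O(1/n)=o(b^2)$. Hence
$$
\inf_{t\le s}\|f_t-p\|_1\ge\big(cA^{d/4}-C/A-o_{\mathbb P}(1)\big)b,
$$
and Pinsker's inequality completes this case.

*Small $t$, $d\ge4$.* Each cell of (3) lifts to a convex set $E\subset\mathbb R^d$. For small $t$, we have $\nabla^2w\preceq-I/(2t)$ in its interior. So, for independent uniform points $x,y\in E$,
$$
2w\big(\tfrac{x+y}2\big)-w(x)-w(y)\ge\frac{|x-y|^2}{8t}.
$$
With probability at least $1/2$, $|x-y|\ge c|E|^{1/d}$. The midpoint has density at most $2^d/|E|$. Consequently, $|w|\ge c|E|^{2/d}/t$ on a fixed positive fraction of $E$.

Cells of volume at least $1/(2n)$ cover at least half of the torus. Since $e^w-1-w\ge c\min(1,w^2)$, we obtain the deterministic bound
$$
L(f_t,p)\ge c\min(1,r^4/t^2).
$$
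For $d\ge5$ and $t\le b/A$, this is at least $cA^2b^2$. For $d=4$ and $t\le s:=b/\log n$, it is at least $cb^2\log n$.

It remains to treat $d=4$ and $s\le t\le b/A$. Take $h=t+r\le2b$. Comparing Fourier multipliers, and using (A.15) with smoothing length $2b$, gives
$$
\|S_{h^2}G_t\nu\|_2\ge\frac st\|S_{4b^2}G_s\nu\|_2\ge\frac{cb^2}t
$$
for all these $t$, with probability tending to one. By (A.9),
$$
\|f_t-p\|_2\ge\big(c-Z_n(A^{-1}+r/b)^2\big)\frac{b^2}t .
$$
The variables $Z_n$ are tight and $r/b\to0$. By Lemma 3, $L(f_t,p)\ge cA^2b^2$ throughout this range, with a probability whose lower limit tends to one as $A\to\infty$. ∎
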